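# A Sharp Factor of Two for Constant Quantizers in Bayesian Decentralized Quickest Change Detection Without Local Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—The value of feedback in decentralized quickest change detection is studied without asymptotic approximations. The observations are independent over time, with known pre-change and post-change laws, the latter absolutely continuous with respect to the former. The change time is geometric on the positive integers. Suppose that the sensors do not store observations. It is shown that every feedback policy is matched by constant quantizers and a randomized stopping rule with at most twice the false alarm probability, and at most twice the expected delay plus two samples. This holds for any number of sensors, any finite message alphabets, and any dependence between the sensors. The factor of two in the delay cannot be reduced for constant deterministic quantizers, even with one sensor. A minimax version is also given. If the sensors do store observations, dependence becomes decisive. For conditionally independent sensors and false alarm levels of at most 0.01, feedback reduces the delay by at most a universal factor, up to an additive constant. For two dependent sensors, it can reduce the delay by an arbitrarily large factor.

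*Index Terms*—Adaptivity gap, Bayes problem, distributed detection, feedback, quantization, quickest change.

## I. INTRODUCTION

In decentralized quickest change detection, several sensors observe a system whose statistics change at an unknown time. Each sensor sends a finite-valued message at every step, and a fusion center must raise an alarm soon after the change. The fusion center may broadcast the messages it has received, so that the sensors can retune their quantizers. Such feedback requires a return link and a much more elaborate design, and it is natural to ask how much it can gain.

Veeravalli [1] solved the Bayesian problem with feedback by dynamic programming, for conditionally independent sensors that remember past messages but not past observations. The optimal thresholds are irregular functions of the posterior probability of change. In his numerical examples, however, constant thresholds did almost as well. He suggested that conditional independence might be the reason, noted that he had no rigorous result to this effect, and asked whether feedback is more useful when the sensors are dependent.

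The answers obtained since then are asymptotic. For independent sensors, Mei [2] proved that constant likelihood ratio quantizers are first-order optimal under Lorden's criterion. Tartakovsky and Veeravalli [3] developed the asymptotic theory in both Bayesian and minimax settings. A first-order theory is also available for general controlled sensing [4]. These results fix the distributions and let the false alarm rate vanish. They do not bound the gain from feedback at a given operating point, uniformly over the model.

Related questions have been studied for hypothesis testing. Feedback does not improve binary error exponents in many architectures [5], while stationary quantizers can be suboptimal in two-sided sequential tests [6]. The closest uniform result that we know is due to Kazemi, Pensia, and Jog [7]. For Bayesian binary testing with a fixed sample size and small error, they show that identical channels need at most four times as many samples as adaptively chosen ones, plus one. Their result does not cover stopping times or an unknown change time.

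In this correspondence we obtain a uniform bound for change detection, with the best possible constant. We assume a geometric prior on the positive integers, observations that are independent over time, and a post-change law that is absolutely continuous with respect to the pre-change law. In the information structure of [1], any operating point $(\mathrm P_{\rm FA},\mathrm E_{\rm DD})$ attained with feedback can be replaced, using constant quantizers and randomized stopping, by one that is no worse than

$$(2\,\mathrm P_{\rm FA},\ 2\,\mathrm E_{\rm DD}+2).$$

No independence between sensors and no moment conditions are needed. Conditional independence is therefore not what limits the gain in [1]. It does limit the gain when the sensors store observations. The following table gives the largest factor by which the delay can be reduced, with additive constants ignored.

| | Independent sensors | Arbitrary sensors |
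|---|---|---|
| No stored observations, compared with constant quantizers, as $\mathrm P_{\rm FA}\to0$ uniformly over models | 2 | 2 |
| Stored observations, compared with all feedback-free policies, $\mathrm P_{\rm FA}\le0.01$ | at most 40 | unbounded |

The factor of two comes from overshoot. A feedback policy can switch quantizers to finish a climb of the posterior that is almost complete, whereas a constant quantizer may have to wait for a second large jump. The use of truncated means to compare adaptive and nonadaptive policies is familiar from stochastic knapsack problems [8]. Here truncation alone is not enough, because the change time is unknown and the increments have both signs. We construct two potential functions, one for the converse and one for achievability, whose lower order terms cancel.

The problem is formulated in Section II. The main theorem and its minimax version are established in Section III. Section IV shows that the factor of two is sharp. Sensors that store observations are treated in Section V.

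## II. PROBLEM FORMULATION

1) The change time satisfies $\mathsf P\{\Gamma=k\}=\rho(1-\rho)^{k-1}$ for $k\ge1$, where $0<\rho<1$. This is the prior of [1] with no mass at zero.

2) Given $\Gamma$, the vectors $\mathbf X_k=(X_{1,k},\dots,X_{N,k})$ are independent, with law $P_0$ for $k<\Gamma$ and law $P_1$ for $k\ge\Gamma$. We assume that $P_1\ll P_0$. The sensors are called *independent* if both laws are products over the sensors. This is assumed only where stated.

3) A *quantizer* $\phi$ consists of one measurable map for each sensor, the map at sensor $\ell$ taking at most $D_\ell<\infty$ values. The pmf of the message vector $\phi(\mathbf X)$ under $P_i$ is denoted by $P_i^\phi$. Expectation under $P_1$ is denoted by $\mathsf E_1$.

4) Let $\mathcal F_k$ be generated by the messages up to time $k$ and an independent random seed. A *feedback policy* consists of an $\mathcal F_{k-1}$-measurable choice of the quantizer $\phi_k$ used at each time $k$, and an $\{\mathcal F_k\}$-stopping time $\tau\ge0$. This is the quasi-classical information structure of [1]. A *constant policy* is one for which $\phi_k=\phi$ for all $k$. Its stopping time may still use the seed.

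5) The performance indexes and the Bayes risk are
$$\mathrm P_{\rm FA}=\mathsf P\{\tau<\Gamma\},\qquad \mathrm E_{\rm DD}=\mathsf E(\tau-\Gamma)^+,\qquad R(c)=\mathrm P_{\rm FA}+c\,\mathrm E_{\rm DD}.$$

We consider only policies with $\mathrm E_{\rm DD}<\infty$, and we exclude the trivial policy $\tau\equiv0$. Then $\mathsf E\tau<\infty$, and absolute continuity gives $0<\mathrm P_{\rm FA}<1$. It is convenient to describe performance by

$$\gamma=\frac{1-\mathrm P_{\rm FA}}{\rho\,\mathrm P_{\rm FA}},\qquad d=\mathsf E[\tau-\Gamma+1\mid\tau\ge\Gamma]=1+\frac{\mathrm E_{\rm DD}}{1-\mathrm P_{\rm FA}}.\tag{1}$$

Stopping at time zero with a suitable probability lowers $\gamma$ to any prescribed positive value and leaves $d$ unchanged. We call this *padding*.

For a quantizer $\phi$ with output $\mathbf U$, let

$$Z=\ln\frac{P_1^\phi(\mathbf U)}{P_0^\phi(\mathbf U)}-\ln(1-\rho).$$

Note that $\mathsf E_1e^{-Z}\le1$.

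*Definition 1:* For $w\ge0$, the *clipped information* of $\phi$ is $I_w(\phi)=\mathsf E_1\psi_w(Z)$, where

$$\psi_w(z)=\begin{cases}z,&z\le w\\ w+1-e^{w-z},&z>w.\end{cases}$$

The function $\psi_w(z)$ is nondecreasing in $w$ and $z$, is 1-Lipschitz in $z$, and is at most $z$. It is also a *convex function of $e^{-z}$*, with the limit $w+1$ at $e^{-z}=0$.

## III. CONSTANT QUANTIZERS UNDER THE QUASI-CLASSICAL INFORMATION STRUCTURE

Our main result is the following. Primes refer to the constant policy.

*Theorem 1:* Consider any feedback policy for the model of Section II.

i) There is a constant policy with
$$\mathrm P'_{\rm FA}\le2\,\mathrm P_{\rm FA}\qquad\text{and}\qquad\mathrm E'_{\rm DD}\le2\,\mathrm E_{\rm DD}+2.$$
In particular, $R'(c)\le2R(c)+2c$ for every $c>0$.

ii) If $\mathrm P_{\rm FA}\le\alpha\le0.01$, there is a constant policy with
$$\mathrm P'_{\rm FA}\le\alpha\qquad\text{and}\qquad\mathrm E'_{\rm DD}\le\Big(2+\frac3{\ln(1/\alpha)}\Big)(\mathrm E_{\rm DD}+1).$$

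We first show that a good feedback policy forces some quantizer to have large clipped information. We then show that a threshold rule can exploit that quantizer alone.

### A. An Averaging Identity

Let $p_k=\mathsf P(\Gamma\le k\mid\mathcal F_k)$ and $q_k=p_k/[\rho(1-p_k)]$. As in [1], Bayes' rule gives

$$q_0=0,\qquad q_{k+1}=x_ke^{Z_{k+1}},\qquad x_k=q_k+1.\tag{2}$$

Define $\pi_k=\mathsf P(\Gamma\le k+1\mid\mathcal F_k)=\rho(1-p_k)x_k$. For an adapted sequence $V_k$, write

$$\langle V\rangle=\frac1{1-\mathrm P_{\rm FA}}\,\mathsf E\sum_{k=0}^{\tau-1}\pi_kV_k.$$

Inside these brackets, $q$, $x$, and $\phi$ stand for $q_k$, $x_k$, and $\phi_{k+1}$. Let $\mathsf E^*$ denote expectation conditioned on $\{\tau\ge\Gamma\}$.

*Lemma 1:* For every feedback policy, $\langle1\rangle=d$ and $\langle1/x\rangle=1$. Moreover, $\mathsf E^*[1/q_\tau]\le1/\gamma$, with equality if $q_\tau>0$ almost surely. For every bounded measurable $G$,

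$$\mathsf E^*G(q_\tau)=\Big\langle\mathsf E_1G(xe^Z)-\frac qx\,G(q)\Big\rangle.\tag{3}$$

*Proof:* The first two claims follow from
$$\sum_{k<\tau}\mathbb I_{\{\Gamma\le k+1\}}=(\tau-\Gamma+1)^+\qquad\text{and}\qquad\frac{\pi_k}{x_k}=\mathsf P(\Gamma=k+1\mid\mathcal F_k).$$
The third follows from $p_\tau/q_\tau=\rho(1-p_\tau)$ on $\{q_\tau>0\}$.

Given $\mathcal F_k$ and $\{\Gamma\le k+1\}$, the next observation has law $P_1$. Hence
$$\mathsf E[p_{k+1}G(q_{k+1})\mid\mathcal F_k]=\pi_k\,\mathsf E_1G(x_ke^Z).$$
Also $p_k=\pi_kq_k/x_k$. Summing the increments of $p_kG(q_k)$ up to $\tau$ gives (3), since $p_0=0$ and $\mathsf E\tau<\infty$. □

### B. A Converse for Feedback Policies

*Lemma 2:* Suppose that some feedback policy has false alarm parameter at least $\gamma$ and delay parameter at most $d$. Let $h=\ln(\gamma/2d)$, and assume that $h\ge1/4$. Then there are a quantizer $\phi$ and a number $w\in[h-\frac14,h+\frac12]$ such that

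$$2d\,I_w(\phi)\ \ge\ h+w-1+e^{-h-1/2}.\tag{4}$$

*Proof:* Put $H=h+\frac12$, $a=de^{-1/2}$, and $A=ae^H=\gamma/2$. We use the potential

$$G(q)=\int_a^A\Big(1-\frac yq\Big)^+\frac{dy}y,\qquad G(0)=0.$$

Since $G(q)\ge H-(A-a)/q$, Lemma 1 gives

$$\mathsf E^*G(q_\tau)\ge H-\frac{A-a}\gamma=h+\tfrac12e^{-H}.\tag{5}$$

To bound the right side of (3), fix $x=q+1$ and let $u=\int_a^A\mathbb I_{\{y<x\}}\,dy/y\in[0,H]$. If $u>0$, then $x\ge ae^u$. Therefore,

$$G(x)-\frac qxG(q)=\frac1x\int_a^A\big[(x-y)^+-(q-y)^+\big]\frac{dy}y\le\frac ux\le\frac{m(u)}d,\tag{6}$$

where $m(u)=ue^{1/2-u}$.

Next, for real $z$ and almost every $y$,

$$\Big(1-\frac{ye^{-z}}x\Big)^+-\Big(1-\frac yx\Big)^+=\frac yx(1-e^{-z})\,\mathbb I_{\{y<x\}}+\Big|1-\frac{ye^{-z}}x\Big|\,\mathbb I_{\{y\text{ between }x\text{ and }xe^z\}}.$$

Integrate against $dy/y$ over $[a,A]$. The first term on the right gives $\lambda(1-e^{-z})$, where $\lambda=(\min\{x,A\}-a)^+/x\in[0,1]$. In the second term, substitute $y=xe^v$.

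For $z<0$, the second term contributes at most
$$\int_z^0(e^{v-z}-1)\,dv=z+e^{-z}-1.$$
For $z>0$, the nonincreasing function $(1-e^{v-z})^+$ is integrated over a subinterval of $[0,\infty)$ of length $H-u$. The contribution is then at most
$$\int_0^{H-u}(1-e^{v-z})^+dv=\psi_{H-u}(z)+e^{-z}-1.$$
In both cases,
$$G(xe^z)-G(x)\le\psi_{H-u}(z)+(1-\lambda)(e^{-z}-1).$$
Since $\mathsf E_1e^{-Z}\le1$, we obtain

$$\mathsf E_1G(xe^Z)-G(x)\le I_{H-u}(\phi).\tag{7}$$

The average $\langle\cdot\rangle$ has total mass at most $d$. By (3) and (5)–(7), there must therefore be a pair $(\phi,u)$ with

$$d\,I_{H-u}(\phi)\ge h-m(u)+\tfrac12e^{-H}.$$

The function $m$ is concave on $[0,2]$, and its tangent at $1/2$ is $u/2+1/4$. If $u\le3/4$, this gives (4) with $w=H-u$. If $u>3/4$, take $w=h-\frac14\ge H-u$. Then (4) follows from $m(u)\le e^{-1/2}<5/8$ and the monotonicity of $I_w$ in $w$. □

### C. Performance of Threshold Rules

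Fix a quantizer $\phi$ with $I_w(\phi)>0$. A *threshold rule* with threshold $B>0$ is a stopping time such that $q_k\le B$ for $k<\tau$ and $q_\tau\ge B$. This is Shiryaev's rule [9] with arbitrary tie-breaking. After the change, $\ln q_k$ dominates a random walk with positive drift, so the expected delay is finite.

*Lemma 3:* Let $0<I\le I_w(\phi)$ and $b=w+1$. Suppose that a threshold rule with threshold $B$ has parameters $(\gamma',d')$. Put $\theta=B/\gamma'$ and $M=\gamma'I$. Then $0<\theta\le1$, $d'\le B+1$, and

$$I\Big(d'-\frac12\Big)\le\ln\frac Mb+b-2+\frac{1-\theta}B+\sqrt{\frac2M}\left(\sqrt\theta+\frac{1-\theta}{\sqrt{\theta e^b}}\right).\tag{8}$$

*Proof:* By Lemma 1, $\theta=\mathsf E^*[B/q_\tau]\in(0,1]$ and $d'=\langle1\rangle\le(B+1)\langle1/x\rangle=B+1$.

To prove (8), let $s=1/(1-e^{-I})\ge1/I$ and

$$g(y)=\int_0^1\ln(1+ty)\,dt=\frac{1+y}y\ln(1+y)-1.$$

The function $v\mapsto g(e^v)$ is increasing and convex, with slope at most one. We use the bounded potential

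$$G(q)=\begin{cases}g(q/s),&q\le B\\[2pt] \dfrac Bq\,g(B/s)+\Big(1-\dfrac Bq\Big)g\big((B+1)e^b/s\big),&q\ge B.\end{cases}$$

We claim that, for $1\le x\le B+1$ and all real $z$,

$$G(xe^z)\ge g\big(xe^{\psi_w(z)}/s\big).\tag{9}$$

If $xe^z\le B$, this follows from $\psi_w(z)\le z$. Otherwise, view both sides as functions of $e^{-z}\in[0,x/B]$. The left side is affine and the right side is convex. The inequality holds at both endpoints, which proves the claim.

By (9) and Jensen's inequality, $\mathsf E_1G(xe^Z)\ge g(xe^I/s)$. The choice of $s$ gives $1+xe^I/s=e^I(1+q/s)$ for $x=q+1$. Substituting in the formula for $g$, we get

$$g(xe^I/s)-\frac qx\,g(q/s)=I+\frac{I(s-1)-1}x\ge I-\frac I{2x},$$

where we used $I(s-1)=I/(e^I-1)\ge1-I/2$. Lemma 1 now yields

$$I\Big(d'-\frac12\Big)\le\mathsf E^*G(q_\tau)=\theta\,g(B/s)+(1-\theta)\,g\big((B+1)e^b/s\big).\tag{10}$$

Since $B/s\le\theta M$, the right side is at most

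$$\theta\,g(\theta M)+(1-\theta)\,g(\theta Me^b)+\frac{1-\theta}B.$$

The inequality $\ln(1+t)\le t/\sqrt{1+t}$ gives

$$g(y)-\ln y+1=\ln\Big(1+\frac1y\Big)+\frac{\ln(1+y)}y\le\frac{1+\sqrt y}{\sqrt{y(1+y)}}\le\sqrt{\frac2y}.$$

Apply this bound to both values of $g$. Apart from the last two terms of (8), the result is $\ln(\theta M)-1+(1-\theta)b$. Finally, $\ln\theta-\theta b\le-\ln b-1$, and (8) follows. □

*Remark 1:* The last step is in the spirit of Specht's reverse arithmetic–geometric mean inequality [10]. A large overshoot costs delay, but it also prevents false alarms. The resulting term $-\ln b$ cancels the term $\ln I$ that is paid for not knowing the change time.

### D. Proof of Theorem 1

Let the feedback policy have parameters $(\gamma,d)$, and let $h=\ln(\gamma/2d)$. For $\kappa\in\{1,2\}$, we seek a constant policy with false alarm parameter

$$\gamma'=\kappa\gamma/2=\kappa de^h.$$

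By padding, it is enough to attain at least this value.

*1) The Case $h>\ln4$:* Take $(\phi,w)$ from Lemma 2, and put

$$J=\frac{h+w-1}2,\qquad I=\frac Jd\le I_w(\phi),\qquad b=w+1.$$

The range of $w$ implies that

$$\tfrac34<h-\tfrac58\le J\le h-\tfrac14,\qquad b-J\ge\tfrac{11}8,\qquad b\ge h+\tfrac34.\tag{11}$$

We will find a threshold rule with false alarm parameter at least $\gamma'$ and

$$d'\le1+d\Big(2+\frac{\ln\kappa}J\Big).\tag{12}$$

Let $\tau_B^-=\inf\{k:q_k\ge B\}$ and $\tau_B^+=\inf\{k:q_k>B\}$. If $\tau^-_{2d}$ meets the false alarm requirement, then (12) follows from $d'\le B+1$.

Suppose that it does not. The false alarm probability of $\tau_B^-$ is nonincreasing and left-continuous in $B$, and it tends to zero as $B\to\infty$. Its right limit is the false alarm probability of $\tau_B^+$. Hence, for some $B\ge2d$, an initial coin toss between $\tau_B^-$ and $\tau_B^+$ attains $\gamma'$ exactly. We bound the terms of (8) for this rule.

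First, $M=\kappa Je^h$, so that

$$\ln\frac Mb+b-2=2J+\ln\kappa-\ln\frac bJ.\tag{13}$$

Second, $1-e^{-h}\le h-\frac58$ for $h\ge\ln4$, so that

$$\frac{1-\theta}B=\frac1B-\frac1{\gamma'}\le\frac{1-e^{-h}}{2d}\le\frac I2.\tag{14}$$

Third, $\theta\ge2e^{-h}/\kappa$, so (11) gives $\theta e^b\ge4/\kappa$. Since $\sqrt\theta+(1-\theta)/2\le1$, the last term of (8) is at most $\sqrt{2/(Je^h)}$. We claim that

$$\sqrt{\frac2{Je^h}}\le\frac{11/8}{J+11/16}\le\ln\frac bJ.\tag{15}$$

The second inequality follows from (11) and $\ln(1+t)\ge2t/(2+t)$. For the first, (11) gives
$$\frac{(J+11/16)^2}J\le J+\frac{11}8+\frac{11}{16}\le h+2,$$
and $2(h+2)\le\frac{121}{64}e^h$ for $h\ge\ln4$.

Substituting (13)–(15) in (8) gives $I(d'-1)\le2J+\ln\kappa$, which is (12).

*2) The Case $h\le\ln4$ and $\kappa=1$:* Here the messages can be ignored. The rule $\tau\equiv n$ has false alarm parameter $c_n=[(1-\rho)^{-n}-1]/\rho$. Since $\mathsf P\{\Gamma\le k+1\}=\rho(1-\rho)^k(c_k+1)$, its delay parameter is

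$$d'=1+\frac{\sum_{k<n}(1-\rho)^kc_k}{\sum_{k<n}(1-\rho)^k}\le1+\frac1n\sum_{k<n}c_k\le1+\frac{c_{n-1}}2.$$

The first inequality holds because the weights decrease and $c_k$ increases. The second holds because $c_k$ is convex and $c_0=0$. Choose the least $n$ with $c_n\ge\gamma'$. Since $\gamma'\le4d$, we get $d'\le1+2d$.

*3) Conclusion:* With $\kappa=1$, both cases give $d'\le2d+1$. After padding, $\mathrm P'_{\rm FA}=2\mathrm P_{\rm FA}/(1+\mathrm P_{\rm FA})$, which lies between $\mathrm P_{\rm FA}$ and $2\mathrm P_{\rm FA}$. By (1),
$$\mathrm E'_{\rm DD}\le2d(1-\mathrm P_{\rm FA})\le2\,\mathrm E_{\rm DD}+2.$$
This proves i).

For ii), pad the feedback policy so that $\mathrm P_{\rm FA}=\alpha$. This does not increase $\mathrm E_{\rm DD}$. Let $t=\ln(1/\alpha)>4.6$. If $d>(1+t)/\rho$, the rule $\tau\equiv\lceil t/\rho\rceil$ meets the false alarm constraint and has $d'<d$.

Otherwise, $e^h\ge0.495\,e^t/(1+t)$. Thus
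$$h-\tfrac58\ge t-\ln(1+t)-1.33\ge t/4,$$
and in particular $h>\ln4$. Then (12) with $\kappa=2$ gives $d'\le1+d(2+3/t)$. In either case, padding and (1) complete the proof. □

### E. The Structure of the Constant Quantizers

The proof gives a design rule. For a target $(\gamma,d)$ with $h>\ln 4$, any pair $(\phi,w)$ satisfying (4), with $w$ in the stated range, can be used with a threshold rule. For independent sensors, the search can be restricted to the constant-threshold class of [1]. The argument is the standard one for extremal properties of likelihood ratio quantizers [11].

*Proposition 1:* Suppose that the sensors are independent. For every $\phi$ and $w$, there is a quantizer $\tilde\phi$ with $I_w(\tilde\phi)\ge I_w(\phi)$ whose cells, at each sensor, are intervals of the local likelihood ratio.

*Proof:* The function $f(t)=t\,\psi_w(\ln[t/(1-\rho)])$, with $f(0)=0$, is convex because $\psi_w(z)$ is convex in $e^{-z}$. Fix the maps at all sensors but one. Let that sensor have likelihood ratio $L$ and cells $C_i$ of positive $P_0$-probability. Then
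$$I_w=\sum_iP_0(C_i)F(t_i),\qquad t_i=\frac{P_1(C_i)}{P_0(C_i)},$$
where $F$ is a mixture of rescalings of $f$ and is therefore convex.

For each $t_i>0$, take a supporting line of $F$ at $t_i$. Reassign each observation to the cell whose line is highest at $L$, breaking ties by a fixed order. If some $t_i$ is zero, reserve one such cell for $\{L=0\}$. The new cells are intervals of $L$. The integral of the assigned lines, with the value $F(0)$ on the reserved cell, has not decreased. By Jensen's inequality, the new value of $I_w$ is at least this integral. Repeat at each sensor. □

*Remark 2:* Lemmas 1–3 do not use the product form of $\phi$. Theorem 1, and Theorem 2 below, therefore hold when the quantizers are restricted to any nonempty family of finite-valued measurable maps of $\mathbf X_k$. This covers sensor scheduling and controlled sensing with known distributions and finite-valued outputs. Memoryless link noise can be included in $\mathbf X_k$.

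### F. Removing the Prior

Let $\mathsf E^{(k)}$ denote expectation when the change occurs at time $k$, and let $\mathsf E^{(\infty)}$ denote expectation when there is no change. The next result compares the delay of a feedback policy in the sense of Pollak [12] with the delay of a constant policy in the more demanding sense of Lorden [13]. Its proof is given in the Appendix.

*Theorem 2:* Assume 2)–4) of Section II. Suppose that a feedback policy satisfies $\mathsf E^{(\infty)}\tau\ge\gamma>0$ and
$$\mathsf E^{(k)}[\tau-k+1\mid\tau\ge k]\le d$$
for every $k\ge1$ at which the conditioning event has positive probability. Then there is a constant policy with $\mathsf E^{(\infty)}\tau'\ge\gamma/15$ and
$$\sup_{k\ge1}\ \operatorname{ess\,sup}\ \mathsf E^{(k)}\big[(\tau'-k+1)^+\mid\text{observations and coin tosses before time }k\big]\le2d+1.$$

## IV. SHARPNESS OF THE FACTOR OF TWO

We begin with an inequality that is used here and in Section V. Let $\mathsf Q$ be the measure under which $\Gamma$ has its prior law but all observations have law $P_0$. Define the event

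$$W_n=\{\Gamma\le\tau<\Gamma+n\}.$$

Under $\mathsf Q$, the times $\tau$ and $\Gamma$ are independent, and $\mathrm P_{\rm FA}=\mathsf E_{\mathsf Q}(1-\rho)^\tau$. Summing the prior over $\tau-n<k\le\tau$ gives

$$\mathsf Q(W_n)\le\min\Big\{n\rho,\ \mathrm P_{\rm FA}\big[(1-\rho)^{-n}-1\big]\Big\}.\tag{16}$$

This holds whether or not the sensors store observations.

*Theorem 3:* For every $\eta>0$ and $C\ge1$, there is a model with one sensor, three observation values, and binary messages that has the following properties.

i) For some $\alpha\le1/C$ and $\Delta\ge C$, a feedback policy has $\mathrm P_{\rm FA}\le\alpha$ and $\mathrm E_{\rm DD}\le\Delta$, while every constant policy with $\mathrm P'_{\rm FA}\le C\alpha$ has $\mathrm E'_{\rm DD}\ge(2-\eta)\Delta$.

ii) For some $c>0$, the same feedback policy satisfies $R'(c)\ge(2-\eta)(R(c)+c)$ for every constant policy.

*Proof:* Let $j$ be a large multiple of 8, and set
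$$S=j^2,\qquad\rho=\epsilon=j^{-6},\qquad r=1-e^{-\epsilon S/2}.$$
On $\{0,1,2\}$, let

$$P_0=(r,\ 1-r-\epsilon e^{-S},\ \epsilon e^{-S}),\qquad P_1=(0,\ 1-\epsilon,\ \epsilon).\tag{17}$$

The feedback policy sends $\mathbb I_{\{X=2\}}$ until a 2 occurs. It then sends $\mathbb I_{\{X=0\}}$ for $m=2j^5$ steps. It stops if no 0 occurs during those steps, and otherwise starts again. A union bound over the time of the 2 gives

$$\mathrm P_{\rm FA}\le\rho^{-1}\epsilon e^{-S}(1-r)^m=e^{-S-j}=:\alpha.$$

No 0 occurs after the change, so

$$\mathrm E_{\rm DD}\le\frac1\epsilon+2m=\frac{1+4/j}\epsilon=:\Delta.$$

Now consider a constant policy. If its quantizer is $\mathbb I_{\{X=2\}}$, up to relabeling, let $\sigma$ be the number of post-change observations up to and including the second 2. For every other quantizer, let $\sigma=2/\epsilon$. In both cases $\mathsf E\sigma=2/\epsilon$ and $\mathsf E\sigma^2\le6/\epsilon^2$.

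The likelihood ratio of the first $i<\sigma$ post-change messages is at most $e^S$. For $\mathbb I_{\{X=2\}}$, this is because at most one factor exceeds one, and that factor equals $e^S$. For the other quantizers, (17) shows that each factor is at most $1/(1-r)=e^{\epsilon S/2}$.

Take $n=j/(8\epsilon)$, so that $(1-\rho)^{-n}\le e^{j/4}$. A change of measure and (16) give

$$\mathsf P\big(W_n\cap\{\tau-\Gamma+1<\sigma\}\big)\le e^{S+j/4}\,\mathrm P'_{\rm FA}.$$

Hence $\tau-\Gamma+1\ge\min\{\sigma,n\}$ outside an event of probability at most $(1+e^{S+j/4})\mathrm P'_{\rm FA}$. Since $(\sigma-n)^+\le\sigma^2/(4n)$, it follows that

$$\mathrm P'_{\rm FA}\le2e^{-S-j/2}\quad\Longrightarrow\quad\mathrm E'_{\rm DD}\ge\frac1\epsilon\Big(2-\frac{12}j-\epsilon-\frac j2e^{-j/4}\Big).\tag{18}$$

This proves i) for large $j$.

For ii), take $c=\epsilon e^{-S-j/2}$. Then $R(c)+c\le(1+o(1))c/\epsilon$ as $j\to\infty$. A constant policy either has $\mathrm P'_{\rm FA}>2c/\epsilon$ or is covered by (18). In both cases $R'(c)\ge(2-o(1))c/\epsilon$. □

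*Remark 3:* The choice in [1] of the quantizer that maximizes the Kullback–Leibler divergence has no uniform guarantee, so clipping is necessary. In (17), take instead $r=1/2$, $S=\epsilon^{-2}$, and $\rho=\epsilon\to0$, and require $\mathrm P_{\rm FA}\le0.01$. The divergence is maximized by $\mathbb I_{\{X=2\}}$. Its likelihood ratio is at most one until a 2 occurs. With $n=\lfloor1/(2\epsilon)\rfloor$, (16) then gives $\mathsf P(W_n)\le n\epsilon+\mathsf Q(W_n)\le0.52$, and so $\mathrm E_{\rm DD}\ge n/3$. In contrast, the constant quantizer $\mathbb I_{\{X=0\}}$ meets the constraint by stopping after $\lceil\log_2(100/\epsilon)\rceil$ consecutive nonzero observations.

## V. SENSORS WITH LOCAL MEMORY

We now let the message of a sensor depend on all of its own observations so far, as well as on the seed. In a *policy with memory and feedback*, it may also depend on the past messages of all the sensors. In a *feedback-free policy with memory*, it may not. Each message still takes at most $D_\ell$ values.

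Throughout this section, $\mathcal H$ denotes the collection formed by $\Gamma$, the seed, and all observations before $\Gamma$. It has the same law under $\mathsf P$ and $\mathsf Q$. Given $\mathcal H$, the event $W_T$ is determined by the messages sent at times $\Gamma,\dots,\Gamma+T-1$. We let the sensors continue to transmit after $\tau$, which does not affect performance.

### A. Independent Sensors

For a fixed model with independent sensors, Mei [2] showed that feedback-free policies with memory are first-order optimal under Lorden's criterion. The following bound is uniform over the model and the number of sensors.

*Theorem 4:* Assume 1) and 2) of Section II, with independent sensors. For every policy with memory and feedback that has $\mathrm P_{\rm FA}\le\alpha\le0.01$, there is a feedback-free policy with memory, using the same alphabets, that has
$$\mathrm P'_{\rm FA}\le\alpha\qquad\text{and}\qquad\mathrm E'_{\rm DD}\le40\,\mathrm E_{\rm DD}+8.$$

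For $0<\zeta<1$, define the affinity of two pmfs by $\mathcal A(\mu,\nu)=\sum_u\mu(u)^{1-\zeta}\nu(u)^\zeta$. It is jointly concave and does not decrease when outcomes are merged. Let $\beta_\ell$ be the infimum of the affinity between the post-change and pre-change output laws, over all maps from $T$ observations of sensor $\ell$ to $D_\ell^T$ values. The next lemma is proved in the Appendix. Related product bounds appear in [5] and [7].

*Lemma 4:* Suppose that the sensors are independent and that each holds $T$ observations. In any deterministic interactive protocol in which sensor $\ell$ sends $T$ symbols from an alphabet of size $D_\ell$, the affinity between the post-change and pre-change laws of the transcript is at least $\prod_\ell\beta_\ell$.

*Proof of Theorem 4:* Let

$$T=\lfloor5\,\mathrm E_{\rm DD}\rfloor+1,\qquad\rho_T=1-(1-\rho)^T,\qquad w=\ln\frac1{\alpha\rho_T}>4.6,\qquad\zeta=\frac1w.$$

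Markov's inequality gives $\mathsf P(W_T^c)\le0.21$, and (16) gives $(1-\rho_T)\mathsf Q(W_T)\le e^{-w}$. Apply Lemma 4 conditionally on $\mathcal H$, merge outcomes according to whether $W_T$ occurs, and use concavity. The result is

$$\begin{aligned}(1-\rho_T)^\zeta\prod_\ell\beta_\ell&\le(1-\rho_T)^\zeta\Big[\mathsf P(W_T)^{1-\zeta}\mathsf Q(W_T)^\zeta+\mathsf P(W_T^c)^{1-\zeta}\mathsf Q(W_T^c)^\zeta\Big]\\&\le e^{-1}+0.21^{\,1-1/4.6}<\tfrac23.\end{aligned}$$

We can therefore fix one block quantizer for each sensor such that $\mathsf E_1e^{-Z/w}\le2/3$. Here $Z$ is the log-likelihood ratio of the quantized blocks minus $\ln(1-\rho_T)$. Since $\min\{z,w\}\ge w(1-e^{-z/w})$, we have $\mathsf E_1\min\{Z,w\}\ge w/3$.

Each sensor quantizes consecutive blocks of length $T$ and transmits each result during the following block. The fusion center runs (2) on the blocks and stops when $q\ge e^w$.

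Before the change, this procedure behaves like the threshold rule for a block model with geometric parameter $\rho_T$, delayed by one block. Hence $\mathrm P'_{\rm FA}\le1/(1+\rho_Te^w)\le\alpha$.

From the first block that lies entirely after the change, $\ln q$ dominates a random walk that starts at zero and has increments $\min\{Z,w\}$. This walk is at most $2w$ when it first reaches $w$. By Wald's identity, it needs at most six blocks on average. Allowing one block for alignment and one for transmission gives $\mathrm E'_{\rm DD}\le8T$. □

### B. Dependent Sensors

Without independence, no bound of this kind is possible. The following construction adapts the index problem of one-way communication complexity [14].

*Theorem 5:* For every integer $n\ge2$, there is a model with two dependent sensors, $D_1=2n$, and $D_2=2$, for which the following holds. Let $\rho=\alpha=2^{-j}$, where $j$ is a sufficiently large multiple of 4.

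i) A policy with feedback and one stored observation has $\mathrm P_{\rm FA}\le\alpha$ and $\mathrm E_{\rm DD}\le2j$.

ii) Every feedback-free policy with memory that has $\mathrm P_{\rm FA}\le\alpha$ has $\mathrm E_{\rm DD}\ge nj/8$.

*Proof:* Sensor 1 observes an index $K_k\in\mathbb Z_n$ and a bit $V_k$. Sensor 2 observes a string $Y_k\in\{0,1\}^n$. Before the change, all three are independent and uniform. After the change, $K_k$ and $Y_k$ are still independent and uniform, but $V_k=Y_k(K_k)$.

For i), sensor 1 sends $(K_k,V_k)$. Sensor 2 learns $K_{k-1}$ through feedback and sends $Y_{k-1}(K_{k-1})$. The fusion center stops after $2j$ consecutive matches between these bits and the corresponding $V$'s. The delay is at most $2j$, and a union bound gives $\mathrm P_{\rm FA}\le2^{-2j}/\rho=\alpha$.

For ii), let $T=nj/4$ and condition on $\mathcal H$. Write $\mathbf K,\mathbf V,\mathbf Y$ for the observations in the $T$ steps starting at $\Gamma$. Let $\mathbf U$ be the $T$ bits sent by sensor 2 in those steps. Without feedback, $\mathbf U$ is a function of $\mathbf Y$ alone, and $W_T$ is determined by $(\mathbf U,\mathbf K,\mathbf V)$.

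With entropy $\mathsf H$ measured in bits, the divergence of the $\mathsf P$-law of this triple from its $\mathsf Q$-law is

$$T-\mathsf H\big(\mathbf Y(\mathbf K)\mid\mathbf U,\mathbf K\big).$$

For a fixed index vector $\mathbf k$, the $n$ cyclic shifts $\mathbf k+i$ together select every bit of $\mathbf Y$. Hence

$$\sum_{i\in\mathbb Z_n}\mathsf H\big(\mathbf Y(\mathbf k+i)\mid\mathbf U\big)\ge\mathsf H(\mathbf Y\mid\mathbf U)\ge nT-T.$$

Averaging over $\mathbf k$ shows that the divergence is at most $T/n=j/4$. We now average over $\mathcal H$ and apply the data processing inequality to $W_T$. Since $\mathsf Q(W_T)\le T\rho$ by (16), we get

$$\mathsf P(W_T)\,(j-\log_2T)-1\le j/4.$$

For large $j$, this implies $\mathsf P(W_T)\le1/3$. Then $\mathsf P\{\tau\ge\Gamma+T\}\ge2/3-\alpha\ge1/2$, and so $\mathrm E_{\rm DD}\ge T/2$. □

## VI. CONCLUSION

We have given a nonasymptotic answer to the questions about feedback raised in [1], for geometric change times and observations that are independent over time. When the sensors do not store observations, constant quantizers are within a factor of two of the optimal feedback policy in both performance indexes, up to two samples of delay. This factor in the delay is sharp, and dependence between the sensors does not increase it. When the sensors store observations, independence limits the gain from feedback to a universal factor at false alarm levels up to 0.01, while dependence allows an arbitrarily large gain.

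Some questions remain open. We have not shown that the term $3/\ln(1/\alpha)$ in Theorem 1 can be removed. Theorem 3 concerns constant deterministic quantizers, and time-varying quantizers without feedback may admit a smaller factor. The constants 15 and 40 in Theorems 2 and 4 have not been optimized.

## APPENDIX

*Proof of Theorem 2:* If $\gamma\le30d$, take $\tau'\equiv\lceil2d\rceil$. Otherwise, define $h>2$ by $de^{h-2}=\gamma/15$. Since $2e^2<15$, we have $2de^h<\gamma$.

Run the feedback policy under a geometric prior. Its delay parameter is a weighted average of the conditional delays in the theorem, and so is at most $d$. Its false alarm parameter is at least

$$\frac{1-\mathrm P_{\rm FA}}\rho=\sum_{k\ge1}(1-\rho)^{k-1}\,\mathsf P^{(\infty)}\{\tau\ge k\},$$

which increases to $\mathsf E^{(\infty)}\tau$ as $\rho\downarrow0$. Choose $\rho$ so small that this sum exceeds $2de^h$ and $2d\,|\ln(1-\rho)|\le e^{-h-1/2}$.

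Let $Z^0=Z+\ln(1-\rho)$ be the log-likelihood ratio of a message vector. By Lemma 2 and the Lipschitz property of $\psi_w$, there are $\phi$ and $w\in[h-\frac14,h+\frac12]$ with

$$\mathsf E_1\psi_w(Z^0)\ge I:=J/d,\qquad J=(h+w-1)/2.$$

Put $b=w+1>J$ and $\beta=e^{2-h}/b<1$. Let $S_n$ be the sum of $n$ successive values of $Z^0$, with $S_0=0$. Under $P_1$, this walk has positive drift. For its first passage time $T\ge0$ over a level $t\ge0$, the probability of ever stopping when there is no change is $\mathsf E_1e^{-S_T}$. This probability equals one for weak passage at $t=0$ and tends to zero as $t\to\infty$. As in Section III-D, a level $t$ and a coin toss between weak and strict passage make it exactly $\beta$.

On $\{T\ge1\}$ we have $S_{T-1}\le t\le S_T$. The endpoint argument used for (9) gives

$$\sum_{i\le T}\psi_w(Z_i^0)\le S_{T-1}+\psi_w(S_T-S_{T-1})\le t+b\,(1-e^{t-S_T}).$$

The outer inequality also holds when $T=0$, since then $t=0$. With $\theta=e^t\beta$, Wald's identity yields

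$$I\,\mathsf E_1T\le\ln\frac1\beta+\ln\theta+(1-\theta)b\le\ln\frac1{\beta b}+b-1=2J-1.$$

Thus $\mathsf E_1T\le2d-1/I$.

Let $\Delta=\lceil1/I\rceil$. At each time $i\Delta$, $i\ge1$, toss a fresh coin and start a copy of $T$ on the subsequent messages. Let $\tau'$ be the first time at which a copy stops. For a change at time $k$, the first copy started at or after $k$ bounds the worst case delay by $\Delta+\mathsf E_1T\le2d+1$.

For the false alarm bound we use [13, Theorem 2], which states the following. Let $\nu\ge1$ be an extended stopping time for an i.i.d. sequence, with $\Pr\{\nu<\infty\}\le\beta$. Let $\nu_i$ be the same rule applied from the $i$th term onward. Then $\min_i(\nu_i+i-1)$ has mean at least $1/\beta$.

Apply this result to blocks consisting of one coin and $\Delta$ message vectors, with $\nu=\max\{1,\lceil T/\Delta\rceil\}$. The $i$th copy stops no earlier than time $\Delta(\nu_i+i-1)$. Therefore,

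$$\mathsf E^{(\infty)}\tau'\ge\frac\Delta\beta\ge\frac bJ\,de^{h-2}\ge\frac\gamma{15}.$$

This completes the proof. □

*Proof of Lemma 4:* For a measurable set $C$ of observation blocks of sensor $\ell$ and an integer $t\ge0$, define

$$\beta_\ell(C,t)=\inf\sum_{C'}P_1(C')^{1-\zeta}P_0(C')^\zeta.$$

The infimum is over partitions of $C$ into at most $D_\ell^t$ measurable cells $C'$, and the probabilities refer to blocks of $T$ observations.

Reveal the symbols of the protocol one at a time. Each partial transcript corresponds to a product set $C_1\times\dots\times C_N$. Give it the weight $\prod_\ell\beta_\ell(C_\ell,t_\ell)$, where $t_\ell$ is the number of symbols that sensor $\ell$ has yet to send.

When sensor $\ell$ sends a symbol, $C_\ell$ splits into at most $D_\ell$ parts $C_{\ell,i}$ and the other factors are unchanged. Joining partitions of these parts shows that

$$\beta_\ell(C_\ell,t_\ell)\le\sum_i\beta_\ell(C_{\ell,i},t_\ell-1).$$

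The total weight therefore never decreases. It starts at $\prod_\ell\beta_\ell$. By independence of the sensors, it ends at the affinity of the transcript laws. □
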